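# Step Size Policies for Noiseless Least Squares Pay for Speed with Loss Spikes

Claude

*Autonomous unpublished manuscript*

## 1 The Idea

The note [1] argues that on Gaussian least squares, a well-chosen scalar step size makes SGD almost as fast as Newton's method, provided it gives up on minimizing the objective at each step. That note scores a policy by its last iterate. We ask what happens on the way there. How far must the objective rise? And how fast can a policy be if the objective may not rise above its starting value?

There is an exact exchange rate. A noiseless least squares problem with non-degenerate data has a time scale $T_*$, close to $\operatorname{tr}A/\lambda_{\min}(A)$ for Gaussian data of large effective rank. Suppose the expected loss may never exceed $M$ times its initial value. Then from the worst starting point, the best policy needs about
$$T_*\arcsin\frac1{\sqrt M}$$
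steps to make the loss small, as long as this time dominates a dimension-like error term. In that regime, finishing $S\gg1$ times sooner than $T_*$ costs a spike of height $S^2$, even for a policy that knows the minimizer.

## 2 Introduction

We use the model of [1], but allow non-Gaussian data. Independent copies $a_0,a_1,\dots$ of a random vector $a\in\mathbf R^d$ drive the iteration
$$x_{t+1}=x_t-\gamma_t\,a_ta_t^\top(x_t-x^*).\tag{1}$$
Throughout, $A=\mathbb E\,aa^\top$ is finite and the data are *non-degenerate*: $\Pr(a^\top v=0)=0$ for every $v\neq0$. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and its effective rank is $r=\operatorname{tr}A/\lambda_1$. The *loss* is $F=(x-x^*)^\top A(x-x^*)$, twice the mean function of [1].

A *policy* may choose any real $\gamma_t$, using $x^*$, $x_0$, the distribution of $a$, the samples $a_0,\dots,a_t$, and independent randomness. This includes all schedules, line searches and adaptive scalar rules. The letter $C$ denotes absolute constants.

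We prove three things.

- **The inverse Hessian form is the price of speed.** The function that [1] recommends for the line search, suitably normalized, also sets the height of the spike from each starting point (Claim 2).

- **The trade-off follows an arcsine law.** For every non-degenerate distribution, we find the worst-case time to converge under a ceiling on the expected loss, up to explicit error terms (Claim 3). When those terms are negligible and the target loss is small, forbidding any overshoot costs $\frac\pi2T_*$ steps.

- **Seeing the future is worth a factor of two.** Take Gaussian data of large effective rank, a start in the flattest direction, and a horizon well above $d$ and well below $T_*$. Choosing the step sizes after seeing all the samples divides the least average loss by four in the limit (Claim 4). At equal average loss, it doubles the speed.

**Earlier work.** The time scale $\operatorname{tr}A/\lambda_d$ is that of randomized Kaczmarz [2], and line searches in other quadratic metrics appear in [3]. Long steps are known to beat classical rates on quadratics. Kelner et al. [4] give deterministic and stochastic methods of this kind, and show that deterministic exact line search can be slow. Agarwal, Goel and Zhang [5] bound the intermediate iterates of Chebyshev schedules.

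The closest lower bounds we know restrict the rule. They concern constant parameters in SGD [6], or predetermined schedules in deterministic gradient descent [7, 8]. Wu et al. [9] show that on separable logistic regression, constant-step gradient descent is slow if its loss is monotone. Our lower bounds cover all policies, quantify the overshoot, and are attained with the same leading constant.

In control theory, the conflict between fast decay and small transients is called peaking [10]. Stabilization along random directions is studied in [11]. Ranade and Sahai [12] describe a related mechanism in overparameterized regression, where progress along one direction drags in the other components of the samples.

## 3 Natural Coordinates for a Random Quadratic

A change of coordinates turns the data into unit vectors whose second moment is the Hessian of the loss.

**Claim 1.** *There is a unique $W\succ0$ with*
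$$\mathbb E\,\frac{Waa^\top W}{a^\top Wa}=A.\tag{2}$$
*Define*
$$v=W^{1/2}(x-x^*),\qquad q=\frac{W^{1/2}a}{|W^{1/2}a|},\qquad K=\mathbb E\,qq^\top,\qquad T_*=\frac1{\lambda_{\min}(K)},$$
*and let $\nu$ be the least number with $\mathbb E[(q^\top K^{-1}q)\,qq^\top]\preceq\nu K$. Then the loss is $F(v)=v^\top Kv$, and $1\le\nu\le T_*$.*

*If $a\sim N(0,A)$ and $r\ge10$, then $W$ is diagonal in any orthonormal eigenbasis of $A$, its eigenvalues lie within a factor $1\pm2/r$ of $\operatorname{tr}A$, and $\nu\le9d$. In particular, $T_*$ is within a factor $1\pm2/r$ of $\operatorname{tr}A/\lambda_d$.*

Equation (2) is a relative of the equation for Tyler's scatter estimator [13]. The number $\nu$ is the statistical condition number of [14], computed for $q$.

*Proof of Claim 1.* Equation (2) is the stationarity condition of
$$\Psi(W)=\mathbb E\log\frac{a^\top Wa}{|a|^2}+\operatorname{tr}AW^{-1}.$$
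Let $w_-\le w_+$ be the extreme eigenvalues of $W$, and choose $p>0$ with $\mathbb E[aa^\top/|a|^2]\succeq2pI$. For each unit vector $e$, the event $(a^\top e)^2\ge p|a|^2$ has probability at least $p$. Therefore
$$\Psi(W)\ge\lambda_d/w_-+\log w_-+p\log(pw_+/w_-).$$
The sublevel sets of $\Psi$ are thus compact, and a minimizer exists.

Next suppose $c_-A\preceq\mathbb E[aa^\top/|a|^2]\preceq c_+A$. Testing (2) on a top eigenvector $e$ of $W$ gives
$$e^\top Ae\ge w_+\,\mathbb E[(a^\top e)^2/|a|^2]\ge w_+c_-\,e^\top Ae.$$
So $w_+\le1/c_-$, and likewise $w_-\ge1/c_+$.

By (2), $K=W^{-1/2}AW^{-1/2}$, which gives the formula for $F$. If $W'$ is another solution, then $W^{-1/2}W'W^{-1/2}$ solves (2) for the pair $(q,K)$. For that pair $c_\pm=1$, so $W'=W$. The bounds on $\nu$ follow from $1\le q^\top K^{-1}q\le T_*$.

In the Gaussian case, write $a_j=\sqrt{\lambda_j}\,g_j$ for the coordinates of $a$ in an eigenbasis, and put $\tau=\operatorname{tr}A$. Uniqueness and symmetry under sign changes make $W$ diagonal. Concavity of the logarithm gives
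$$e^{-u\tau}\le\mathbb E\,e^{-u|a|^2}=\prod_j(1+2u\lambda_j)^{-1/2}\le(1+2u\lambda_1)^{-r/2}.$$
Weighting by $e^{-u|a|^2}$ changes the variance of $g_i$ to $(1+2u\lambda_i)^{-1}\in[e^{-2u\lambda_1},1]$. Integrating against $du$ and $u\,du$ over $u>0$ yields
$$\frac1{\tau+2\lambda_1}\le\mathbb E\frac{g_i^2}{|a|^2}\le\frac1{\tau-2\lambda_1},\qquad \mathbb E\frac{g_i^2g_j^2}{|a|^4}\le\frac{\mathbb E\,g_i^2g_j^2}{(\tau-2\lambda_1)(\tau-4\lambda_1)}.$$
The first estimate gives $\tau-2\lambda_1\le w_\pm\le\tau+2\lambda_1$. Since $q_j^2/K_{jj}\le(w_+^2/w_-)\,g_j^2/|a|^2$, the second gives
$$\nu=\max_i\sum_j\frac{\mathbb E\,q_i^2q_j^2}{K_{ii}K_{jj}}\le\frac{(d+2)(r+2)^4}{(r-2)^3(r-4)}\le9d,$$
where we used $d\ge r\ge10$. □

In these coordinates, (1) reads
$$v_{t+1}=v_t-s_tq_t.$$
By non-degeneracy, a policy can almost surely realize any scalar $s_t$, unless $v_t=0$. In that case it stays at the minimizer, which only lowers later losses. We therefore treat $s_t$ as the control.

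## 4 What Does Speed Cost?

Write $\|v\|_B^2=v^\top Bv$, and define
$$\mathcal L(v)=v^\top K^{-1}v.$$
For Gaussian data with $r\ge10$, this is within a factor $(1\pm2/r)^2$ of $(\operatorname{tr}A)^2(x-x^*)^\top A^{-1}(x-x^*)$, a multiple of the line search function in [1].

**Claim 2.** *Let $F(v_0)=1$ and $T\ge1$. Every policy whose iterates have finite second moments satisfies*
$$\sum_{t<T}\mathbb E F(v_t)\ \ge\ \frac1T\,\|v_0-\mathbb Ev_T\|^2_{K^{-1}-I}-\mathbb E|v_T|^2.\tag{3}$$
*Conversely, let $M=1+\mathcal L(v_0)/T^2$ and $0<\epsilon\le\frac12$. Some policy keeps $\mathbb EF(v_t)\le M$ and reaches $\mathbb EF(v_t)\le\epsilon$ within $T+C\sqrt{\nu T}+C\nu\log(M/\epsilon)$ steps.*

When $\|K\|$ is small, (3) says that converging accurately in $T$ steps forces the *average* loss up to about $\mathcal L(v_0)/T^2$. The converse says that the peak need not be much higher.

The converse rests on two lemmas. The first steers the mean iterate along a prescribed path by aiming the line search at a decoy point.

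**Lemma 1.** *Suppose the current iterate is $v_0=c+h$, where $c$ is deterministic and $h$ is square integrable and independent of future samples. Given scalars $\phi_0=1,\phi_1,\dots,\phi_n$, put $\delta_t=\phi_t-\phi_{t+1}$ and $\Delta_t=\max_{i<t}|\delta_i|$, with $\Delta_0=0$. At time $t$, run an exact line search on $|v-z_t|^2$, where*
$$z_t=c+\phi_th-\delta_tK^{-1}h.$$
*Then $v_t=c+\phi_th+e_t$, where $\mathbb E[e_t\mid h]=0$ and*
$$\mathbb EF(e_t)\le\Delta_t^2\,\mathbb E\mathcal L(h),\qquad\mathbb E\mathcal L(e_n)\le2\nu n\Delta_n^2\,\mathbb E\mathcal L(h).$$

The second removes the leftover fluctuation without raising the ceiling.

**Lemma 2.** *In the same setting, suppose $\mathbb Eh=0$, $\mathbb EF(h)\le\beta$ and $\mathbb E\mathcal L(h)\le\beta\ell^2$. For $0<\eta\le\frac12$, some policy keeps $\mathbb EF(v_t)\le F(c)+\beta$ and reaches $\mathbb EF(v_t)\le F(c)+\eta\beta$ within $C\ell+C\nu\log(1/\eta)$ steps.*

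*Proof of Claim 2.* For any point $z$, no move along $q_t$ gets closer to $z$ than the exact line search:
$$|v_{t+1}-z|^2\ge|v_t-z|^2-\big(q_t^\top(v_t-z)\big)^2.$$
Let $m_t$ and $\Sigma_t$ be the mean and covariance of $v_t$. Choose $z=m_t+K^{-1}(m_{t+1}-m_t)$ and take expectations. This gives
$$\operatorname{tr}\Sigma_{t+1}-\operatorname{tr}\Sigma_t+\operatorname{tr}K\Sigma_t\ \ge\ \|m_{t+1}-m_t\|^2_{K^{-1}-I}.$$
Sum over $t<T$. On the left, use $\operatorname{tr}K\Sigma_t\le\mathbb EF(v_t)$ and $\operatorname{tr}\Sigma_T\le\mathbb E|v_T|^2$. On the right, use convexity, which holds because $K\preceq I$. This proves (3).

For the converse, apply Lemma 1 with $c=0$, $h=v_0$ and $\phi_t=1-t/T$. The expected loss stays at most $M$. Then apply Lemma 2 with $c=0$, $\beta=M$, $\ell=\sqrt{2\nu T}$ and $\eta=\epsilon/M$. □

*Proof of Lemma 1.* Condition on $h$, and write $P_t=q_tq_t^\top$. The line search gives $v_{t+1}=v_t-P_t(v_t-z_t)$, so
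$$e_{t+1}=(I-P_t)e_t-\delta_t(P_t-K)K^{-1}h,\qquad e_0=0.$$
By induction $\mathbb Ee_t=0$. Since $e_t$ is independent of $P_t$, the two terms on the right are uncorrelated. The covariance of $e_t$ therefore obeys
$$\Sigma_{t+1}\preceq\mathcal T\Sigma_t+\delta_t^2\,\Xi,$$
where $\mathcal TX=\mathbb E(I-P)X(I-P)$ and $\Xi=\mathbb E\,PK^{-1}hh^\top K^{-1}P$. Note that $\operatorname{tr}\Xi=\mathcal L(h)$.

The map $\mathcal T$ is self-adjoint and preserves positive semidefiniteness. Also $\mathcal TI=I-K$, so
$$\sum_{j<t}\mathcal T^jK=I-\mathcal T^tI\preceq I.$$
Unrolling the recursion gives the first bound:
$$\operatorname{tr}K\Sigma_t\le\Delta_t^2\sum_{j<t}\operatorname{tr}(\Xi\,\mathcal T^jK)\le\Delta_t^2\mathcal L(h).$$

The definition of $\nu$ says that $\mathbb E\,PK^{-1}P\preceq\nu K$. Hence $\mathcal TK^{-1}\preceq K^{-1}+\nu K$ and $\operatorname{tr}K^{-1}\Xi\le\nu\mathcal L(h)$. Each step thus increases $\operatorname{tr}K^{-1}\Sigma_t$ by at most
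$$\nu\operatorname{tr}K\Sigma_t+\nu\delta_t^2\mathcal L(h)\le2\nu\Delta_n^2\mathcal L(h).\qquad\square$$

*Proof of Lemma 2.* Apply Lemma 1 in rounds $k=0,1,\dots$. Round $k$ starts from the current iterate $c+h_k$ and uses
$$n_k=\big\lceil\max(2^{1-k}\ell,\,20\nu)\big\rceil,\qquad\phi_t=\cos\theta_t,\qquad\theta_t=\frac{\pi t}{2n_k}.$$
Then $\Delta_t\le\frac\pi{2n_k}\sin\theta_t$.

Suppose $\mathbb Eh_k=0$, $\mathbb EF(h_k)\le\beta$ and $\mathbb E\mathcal L(h_k)\le4^{-k}\beta\ell^2$, as holds for $k=0$. During round $k$,
$$\mathbb EF(v_t)-F(c)\le\beta\cos^2\theta_t+\frac{\pi^24^{-k}\beta\ell^2}{4n_k^2}\sin^2\theta_t\le\beta.$$
At its end,
$$\mathbb E\mathcal L(h_{k+1})\le\frac{\pi^2\nu}{2n_k}\,\mathbb E\mathcal L(h_k)\le\tfrac14\mathbb E\mathcal L(h_k),$$
so the three hypotheses persist.

The first of these bounds, at $t=n_k$, also gives $\mathbb EF(h_{k+1})\le4^{-k}\beta\ell^2/\nu^2$. Stop at the first $k$ for which this is at most $\eta\beta$. The number of steps used is at most $4\ell+21\nu(k+1)\le C\ell+C\nu\log(1/\eta)$. □

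## 5 The Fastest Policy Under a Ceiling

For $M\ge1$ and $0<\epsilon\le\frac12$, let $T_{\min}$ be the least $T$ such that from every $v_0$, some policy achieves
$$\max_{t\le T}\mathbb EF(v_t)\le MF(v_0),\qquad\mathbb EF(v_T)\le\epsilon F(v_0).$$

**Claim 3.** *Let*
$$T^\circ=T_*\int_{\sqrt\epsilon}^1\frac{du}{\sqrt{M-u^2}}=T_*\left(\arcsin\sqrt{1/M}-\arcsin\sqrt{\epsilon/M}\right).$$
*For every non-degenerate data distribution with finite second moment,*
$$T^\circ\left(1-19(\nu/T^\circ)^{1/4}\right)\ \le\ T_{\min}\ \le\ T^\circ+C\sqrt{\nu T^\circ}+C\nu\log(M/\epsilon).$$
*In particular, $T_{\min}/T^\circ\to1$ whenever $\nu\log(M/\epsilon)/T^\circ\to0$.*

With $M=1$, the lower bound covers every rule that never increases the mean function, including exact and inexact line searches on it. The upper bound shows that $T_*$ is paid only once: it does not multiply $\log(1/\epsilon)$.

*Proof of Claim 3.* Scale so that $F(v_0)=1$. We will use
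$$\frac{T_*}{4\sqrt M}\le T^\circ\le\frac\pi2T_*.\tag{4}$$

*Upper bound.* Put $\rho=\min(1,\nu/T^\circ)$ and $\phi_*=\sqrt{\epsilon(1-\rho)}$. Define $\theta_0,\theta_*\in[0,\pi/2]$ by $\sqrt M\cos\theta_0=1$ and $\sqrt M\cos\theta_*=\phi_*$. Apply Lemma 1 with $c=0$, $h=v_0$ and
$$\phi_t=\sqrt M\cos\theta_t,\qquad\theta_t=\min(\theta_0+t/T_*,\,\theta_*),\qquad n=\lceil T_*(\theta_*-\theta_0)\rceil.$$
We have $\Delta_t\le\sqrt M\sin\theta_t/T_*$ and $\mathcal L(v_0)\le T_*^2$. Therefore
$$\mathbb EF(v_t)\le M\cos^2\theta_t+M\sin^2\theta_t=M.$$
By (4),
$$n-1-T^\circ\le T_*\int_{\phi_*}^{\sqrt\epsilon}\frac{du}{\sqrt{M-u^2}}\le\frac{\rho T_*}{\sqrt M}\le4\nu.$$

Now apply Lemma 2 with $c=\phi_*v_0$, $\beta=M-\phi_*^2$, $\ell=\sqrt{2\nu n}$ and $\eta=\epsilon\rho/M$. The expected loss stays at most $M$ and ends at most $\epsilon$. The stated time bound follows because $\nu\log(1/\rho)\le\sqrt{\nu T^\circ}$.

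*Lower bound.* Put $\xi=(\nu/T^\circ)^{1/4}$. We may assume $\xi\le1/19$. Set
$$\Lambda=\xi/\nu,\qquad B=K(K+\Lambda I)^{-1}.$$
Let $e$ be a unit eigenvector of $K$ with eigenvalue $1/T_*$, and let $b$ be the corresponding eigenvalue of $B$. By (4),
$$b\le\frac b{1-b}=\frac1{\Lambda T_*}=\frac{\xi^3T^\circ}{T_*}\le\xi^2.$$

Start at $v_0=\sqrt{T_*}\,e$, and take any policy that meets both constraints with horizon $T$. Define
$$y_t=\frac{e^\top v_t}{\sqrt{T_*}},\qquad\mu_t=\mathbb Ey_t,\qquad H_t=\mathbb E\|v_t\|_B^2\in[0,M/\Lambda].$$
Then $\mu_0=1$ and $\mu_T\le\sqrt\epsilon$. Let $n\le T$ be the first time with $\mu_n\le\sqrt\epsilon$. For $t<n$, put
$$\bar\mu_t=\min_{i\le t}\mu_i,\qquad\zeta_t=\sqrt{M(1+\xi^2)-\bar\mu_t^2},\qquad z_t=\zeta_t\sqrt{T_*}\,e.$$

Cauchy–Schwarz gives $1/(q^\top Bq)\le q^\top B^{-1}q=1+\Lambda q^\top K^{-1}q$. So whatever $s_t$ is,
$$\begin{aligned}\|v_{t+1}\|_B^2-\|v_t\|_B^2+2z_t^\top(v_{t+1}-v_t)&=s_t^2\,q_t^\top Bq_t-2s_t\,q_t^\top(Bv_t+z_t)\\&\ge-\big(q_t^\top(Bv_t+z_t)\big)^2\big(1+\Lambda q_t^\top K^{-1}q_t\big).\end{aligned}$$
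Take expectations and use $\Lambda\nu=\xi$:
$$2\zeta_tT_*(\mu_t-\mu_{t+1})\le H_{t+1}-H_t+(1+\xi)\,\mathbb EF(Bv_t+z_t).\tag{5}$$

The matrix $B$ commutes with $K$ and lies between $0$ and $I$. Separating the component along $e$ and using convexity,
$$F(Bv_t+z_t)\le F(v_t)-y_t^2+(by_t+\zeta_t)^2\le F(v_t)-(1-b)y_t^2+\frac{\zeta_t^2}{1-b}.$$
Since $\mathbb Ey_t^2\ge\bar\mu_t^2$ and $b\le\xi^2$, the first two terms on the right together have expectation at most $\zeta_t^2$. Thus $\mathbb EF(Bv_t+z_t)\le2(1+\xi^2)\zeta_t^2$. Divide (5) by $2\zeta_t^2$ and sum:
$$T_*\sum_{t<n}\frac{\mu_t-\mu_{t+1}}{\zeta_t}\le\sum_{t<n}\frac{H_{t+1}-H_t}{2\zeta_t^2}+(1+2\xi)T.\tag{6}$$

The sequence $\zeta_t$ is nondecreasing, and $\zeta_0^2\ge M\xi^2$. Summation by parts bounds the sum on the right of (6) by $1/(2\Lambda\xi^2)=\xi T^\circ/2$.

On the left, $\zeta_t$ is constant between successive record minima of $\mu_t$, so the sum telescopes between them. It becomes an upper Riemann sum, and is at least
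$$\int_{\sqrt\epsilon}^1\frac{du}{\sqrt{M(1+\xi^2)-u^2}}.$$
Because $M-u^2\ge M(1-u)$, this integral falls short of $T^\circ/T_*$ by at most
$$\int_0^1\frac{\min\{1,\ \xi^2/(1-u)\}}{\sqrt{M(1-u)}}\,du\le\frac{4\xi}{\sqrt M}\le\frac{16\xi T^\circ}{T_*}.$$
So (6) implies $(1-16.5\xi)T^\circ\le(1+2\xi)T$, and hence $T\ge(1-19\xi)T^\circ$. □

## 6 How Much Does Seeing the Future Help?

The policies of [1] plan ahead, but they average over future samples. Suppose instead that all the samples are revealed before any step size is chosen. The spike survives, and on typical runs rather than only in expectation.

**Claim 4.** *Let $a\sim N(0,A)$, and let $x_0-x^*$ be an eigenvector for $\lambda_d$ with loss $1$. Fix $\epsilon\in(0,\frac12]$. For a horizon $T$, define the speed-up $S=\operatorname{tr}A/(\lambda_dT)$. Consider any sequence of such problems with*
$$S\to\infty,\qquad\frac T{d\log S}\to\infty,\qquad\frac r{\log T}\to\infty.$$

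*(i) Over all policies with $\mathbb EF(v_T)\le\epsilon$,*
$$\inf\ \frac1T\sum_{t<T}\mathbb EF(v_t)=(1+o(1))\,(1-\sqrt\epsilon)^2S^2.$$

*(ii) Over all step size sequences with $F(v_T)\le\epsilon$, chosen after seeing $a_0,\dots,a_{T-1}$,*
$$\inf\ \frac1T\sum_{t<T}F(v_t)=\left(\tfrac14+o_P(1)\right)(1-\sqrt\epsilon)^2S^2.$$

Here $o_P(1)$ tends to zero in probability, and $O_P(1)$ below means bounded in probability. The hypotheses hold, for example, with $A=\operatorname{diag}(1,\dots,1,d^{-2})$ and $T=d^2$.

To prove (ii), we write the total loss as a random quadratic form in the moves. Rescale $a$ so that $\sum_{j<d}\lambda_j=1$. Then $\lambda_1\log T\to0$, $d/T\to0$ and $S\lambda_dT\to1$.

Work in an eigenbasis of $A$. Write $a_t=A^{1/2}g_t$, $x_{t+1}=x_t-s_ta_t$ and $y_t=A^{1/2}(x_t-x^*)$. The loss is $|y_t|^2$, and
$$y_{t+1,j}=y_{t,j}-\lambda_jg_{tj}s_t,\qquad y_0=(0,\dots,0,1).$$

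Let $\Gamma$ be the $T\times T$ circulant matrix with eigenvalue $1/(4\sin^2(\omega/2))$ at each nonzero Fourier frequency $\omega\in(-\pi,\pi]$, and eigenvalue $T^2$ at $\omega=0$. For $u\in\mathbf R^T$ with partial sums $X_t=\sum_{i<t}u_i$, Parseval's identity gives
$$u^\top\Gamma u=\min_c\sum_{t<T}\left(X_t-\tfrac tTX_T-c\right)^2+TX_T^2.\tag{7}$$
Define
$$Q=\sum_{j<d}\lambda_j^2D_j\Gamma D_j,\qquad D_j=\operatorname{diag}(g_{0j},\dots,g_{T-1,j}).$$
We need two facts about this matrix.

**Lemma 3.** $\|Q^{-1}\|=O_P(1)$.

**Lemma 4.** $\frac1T\operatorname{tr}Q^{-1}\to4$ *in probability.*

*Proof of Claim 4.* (i) By Claim 1, $v_0$ is an eigenvector of $K$ with eigenvalue $(1+o(1))/(ST)$, and $T_*=(1+o(1))ST$. In (3), keep only the component along $v_0$, and use $\mathbb E|v_T|^2\le\epsilon T_*$. This gives the lower bound.

For the upper bound, fix $\rho>0$ and apply Claim 3 with $M=(1+\rho)^2(1-\sqrt\epsilon)^2S^2$. Since $\nu\le9d$, we get $T_{\min}=(1+o(1))T/(1+\rho)$. Pad the policy with zero steps, and let $\rho\to0$.

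(ii) Almost surely, the vectors $s$ realizable by step sizes are dense in $\mathbf R^T$, because each $a_t^\top(x_t-x^*)$ is a nonzero affine function of $s$. The set $\{s:|y_T|^2\le\epsilon\}$ is convex and, as $T\ge d$, has nonempty interior. So we may take the infimum over this whole set.

The vector $g=(g_{td})_{t<T}$ is independent of $Q$. Given $Q$, the form $g^\top Q^{-1}g$ has mean $\operatorname{tr}Q^{-1}$ and variance at most $2T\|Q^{-1}\|^2$. By the two lemmas,
$$g^\top Q^{-1}g=(4+o_P(1))T.$$
Any feasible $s$ has $\lambda_dg^\top s\ge1-\sqrt\epsilon$. By Cauchy–Schwarz,
$$s^\top Qs\ge\frac{(1-\sqrt\epsilon)^2}{\lambda_d^2\,g^\top Q^{-1}g}=\left(\tfrac14+o_P(1)\right)(1-\sqrt\epsilon)^2S^2T.\tag{8}$$
Taking $c=0$ in (7) and using the triangle inequality gives
$$\sqrt{s^\top Qs}\le\Big(\sum_{t<T}|y_t|^2\Big)^{1/2}+\sqrt{2\epsilon T}.$$
Since $S\to\infty$, the lower bound follows.

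For the upper bound, let $V$ be the subspace of those $s$ with $y_{T,j}=0$ and $\sum_{t<T}y_{t,j}=0$ for all $j<d$. It has codimension at most $2d$ and does not depend on $g$. For $s\in V$, identity (7) gives
$$\sum_{t<T}|y_t|^2=s^\top Qs+\sum_{t<T}y_{t,d}^2.$$

Let the columns of $E$ be a basis of $V$, and put $J=E(E^\top QE)^{-1}E^\top$. The matrix $Q^{-1}-J$ lies between $0$ and $Q^{-1}$ and has rank at most $2d=o(T)$. Hence $g^\top Jg=(4+o_P(1))T$ as well. The choice
$$s=\frac{(1-\sqrt\epsilon)\,Jg}{\lambda_d\,g^\top Jg}$$
is feasible, and its value of $s^\top Qs$ matches the right side of (8). Finally, Lemma 3 gives $|s|^2=O_P(S^2T)$. So $\max_t|y_{t,d}|\le1+\lambda_d|g||s|=O_P(1)$, and the last coordinate contributes negligibly. □

*Proof of Lemma 3.* We use Theorem 2.1 of Cai, Han and Zhang [15]. Let $Z$ be a $p_1\times p_2$ matrix with independent entries $N(0,\sigma_{ik}^2)$. Let $\sigma_R^2$, $\sigma_C^2$ and $\sigma_*^2$ be the largest row sum, column sum and entry of $(\sigma_{ik}^2)$, and let $p=\min(p_1,p_2)$. Then
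$$\mathbb E\|ZZ^\top-\mathbb EZZ^\top\|\le C\left(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log p}+\sigma_*^2\log p\right).\tag{9}$$

Fix $\rho\in(0,\frac12)$, and consider the indices $j<d$ with $\lambda_j\ge1/T$. Eventually their eigenvalues sum to at least $\frac12$, and $L_j=\lceil\rho/\lambda_j\rceil$ satisfies $\rho\le L_j\lambda_j\le2\rho$ and $L_j\le T$. For each such $j$, partition the cycle $\mathbf Z/T\mathbf Z$ into arcs $I$ with lengths between $L_j$ and $2L_j$. Define
$$Z_{t,(j,I)}=\sqrt{L_j}\,\lambda_jg_{tj}\,\mathbf 1\{t\in I\}.$$
The entries are independent, $\mathbb EZZ^\top=\sigma_R^2I$, and
$$\sigma_R^2\ge\rho/2,\qquad\sigma_C^2\le8\rho^2,\qquad\sigma_*^2\le2\rho\lambda_1.$$

Let $\bar Q$ be the average of $ZZ^\top$ over the $T$ rotations of the partitions. By (9) and the triangle inequality,
$$\mathbb E\|\bar Q-\sigma_R^2I\|\le(C\sqrt\rho+o(1))\,\sigma_R^2.$$
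By Markov's inequality, $\bar Q\succeq(\rho/4)I$ with probability at least $1-C\sqrt\rho-o(1)$.

It remains to compare $\bar Q$ with $Q$. Let $\tilde X_t=X_t-\frac tTX_T-c$, with the minimizing $c$ from (7). The sum of $u$ over an arc $I$ equals the difference of $\tilde X$ at its endpoints, plus $|I|X_T/T$. There are at most $T/L_j$ arcs, so the rotation average of $L_j\sum_I(\sum_{t\in I}u_t)^2$ is at most
$$3T\Big(\frac2T\sum_{t<T}\tilde X_t^2+X_T^2\Big)\le6\,u^\top\Gamma u.$$
Taking $u=\lambda_jD_js$ and summing over $j$ gives $\bar Q\preceq6Q$. Since $\rho$ is arbitrary, the lemma follows. □

*Proof of Lemma 4.* We use the leave-one-out resolvent method, which goes back to Marchenko and Pastur [16]. Fix $\eta,\theta>0$. Constants in $O(\cdot)$ may depend on both.

Let $\Gamma_j$ be $\lambda_j^2\Gamma$ with its eigenvalues at frequencies $|\omega|\le\theta\lambda_j$ set to zero. At most $1+\theta\lambda_jT$ eigenvalues are removed, and summing the rest gives $\operatorname{tr}\Gamma_j=O(\lambda_jT)$. Define
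$$Q_j=D_j\Gamma_jD_j,\qquad Q'=\sum_{j<d}Q_j,\qquad R=(Q'+\eta I)^{-1},\qquad R_j=(Q'-Q_j+\eta I)^{-1}.$$
Since $Q-Q'$ has rank at most $d+\theta T$,
$$\big|\operatorname{tr}(Q+\eta I)^{-1}-\operatorname{tr}R\big|\le(d+\theta T)/\eta.\tag{10}$$

*Concentration.* Let $U$ be a diagonal unitary matrix. The derivative of $\operatorname{tr}RU$ with respect to $g_{tj}$ is $-2(\Gamma_jD_jRUR)_{tt}$. By the Gaussian Poincaré inequality and Cauchy–Schwarz,
$$\operatorname{Var}(\operatorname{tr}RU)\le4\max_{j,t}(\Gamma_j)_{tt}\ \mathbb E\big\|Q'^{1/2}RUR\big\|_F^2=O(T).\tag{11}$$
The same bound holds for each $R_j$.

*A scalar equation.* Put $G=\frac1T\mathbb E\operatorname{tr}R$ and $G_j=\frac1T\mathbb E\operatorname{tr}R_j$. Since $R_j-R=R_jQ_jR$, we have $G_j-G=O(\lambda_j)$.

Let $\psi(x)=x/(1+x)$ and $Y_j=\Gamma_j^{1/2}D_jR_jD_j\Gamma_j^{1/2}$. The Woodbury identity gives $\operatorname{tr}RQ_j=\operatorname{tr}\psi(Y_j)$, so
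$$T=\eta\operatorname{tr}R+\sum_{j<d}\operatorname{tr}\psi(Y_j).\tag{12}$$
The law of $R_j$ is invariant under cyclic shifts, and $D_j$ is independent of $R_j$. Hence $\mathbb EY_j=G_j\Gamma_j$.

Consider any entry of $D_jR_jD_j$ in the Fourier basis. Given $R_j$, it is a Gaussian quadratic form with variance at most $2/(\eta^2T)$ and mean $\frac1T\operatorname{tr}R_jU$, for some diagonal unitary $U$. By (11), its total variance is $O(1/T)$. Since $\Gamma_j$ is diagonal in this basis,
$$\mathbb E\|Y_j-\mathbb EY_j\|_F^2=O\big((\operatorname{tr}\Gamma_j)^2/T\big)=O(\lambda_j^2T).$$

Expand $(I+Y_j)^{-1}$ around $(I+\mathbb EY_j)^{-1}$ by using the resolvent identity twice. The linear term has mean zero, and the trace of the remainder lies between $0$ and $\|Y_j-\mathbb EY_j\|_F^2$. Replacing $G_j$ by $G$ costs at most $|G_j-G|\operatorname{tr}\Gamma_j$. Therefore
$$\mathbb E\operatorname{tr}\psi(Y_j)=\operatorname{tr}\psi(G\Gamma_j)+O(\lambda_j^2T).$$

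Next, $\frac1T\operatorname{tr}\psi(G\Gamma_j)$ is a Riemann sum, with the removed frequencies omitted, for
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{G\lambda_j^2\,d\omega}{G\lambda_j^2+4\sin^2(\omega/2)}=\frac{\lambda_j\sqrt G}{\sqrt{4+G\lambda_j^2}}.$$
The integrand lies in $[0,1]$ and has total variation at most $2$, so the error is at most $\theta\lambda_j+3/T$. Take expectations in (12), and use $\sum_{j<d}\lambda_j=1$, $\lambda_1\to0$ and $G\le1/\eta$:
$$\Big|\eta G+\tfrac12\sqrt G-1\Big|\le\theta+o(1).$$

*Removing the cutoffs.* Combine this with (10) and (11), and let $\theta\to0$. We find that $\frac1T\operatorname{tr}(Q+\eta I)^{-1}$ converges in probability to the root $G_\eta$ of $\eta G+\frac12\sqrt G=1$. As $\eta\to0$, this root tends to $4$. Finally,
$$0\le\tfrac1T\operatorname{tr}\big(Q^{-1}-(Q+\eta I)^{-1}\big)\le\eta\|Q^{-1}\|^2,$$
and Lemma 3 completes the proof. □

## 7 What Remains Open?

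The policies that attain our bounds use $x^*$ and may take negative steps. They mark the limit of what step sizes can do and are not practical algorithms. We do not know whether the same constants are attainable with positive steps only, or, for $M=1$, with steps that never increase the loss on any run.

Claim 4 determines the least *average* loss in hindsight, and only for large speed-ups. It bounds the peak from below, but we have not shown that the whole arcsine law holds in hindsight with $T_*$ halved.
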